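\documentclass[11pt]{article}

\usepackage[top=25mm,bottom=30mm,left=30mm,right=30mm]{geometry}
\usepackage{amssymb, amsmath, amsthm, bm, enumerate, algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\LC}{\mathcal{L}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nsum}{N_{\mathrm{sum}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\gb}{\bar{\bm{g}}}
\newcommand{\Pib}{\bm{\Pi}}

\title{A Sharp Gap Threshold for Finding Optimal Partitions\\ of Well-Clustered Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 A graph is well-clustered when the ratio $\Upsilon$ of its $(k+1)$th normalized Laplacian eigenvalue
 to its $k$-way conductance is large.
 Mizutani proved that the spectral clustering algorithm ELLI
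 outputs an optimal $k$-way partition once $\Upsilon$ passes a threshold.
 That threshold is at least $4615\,kN$, where $N$ is the largest ratio of the volume
 of an optimal cluster to its smallest degree, and it is infinite for regular graphs.
 We determine, up to an additive constant, the best threshold attainable in polynomial time.
 An algorithm based on minimum cuts and matching finds an optimal partition
 whenever $\Upsilon > \frac{2}{3}N + 31$ and $\Upsilon \ge 100$,
 whereas the problem is NP-hard on graphs with $\Upsilon \ge \frac{2}{3}N - 3$.
 For fixed $k$, the threshold drops to order $N/\log n$ on graphs with $n$ nodes,
 and this order is optimal under the Exponential Time Hypothesis.
 We also prove that ELLI itself succeeds whenever $\Upsilon \ge 23N$.
\end{abstract}

\section{Introduction}

Graph clustering seeks groups of nodes that are tightly knit and only loosely tied to one another.
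A common score for a group is its conductance, the fraction of its volume carried by the edges that leave it.
A partition of a graph $G$ into $k$ groups is optimal if its worst group has the least possible conductance,
and this least value is written $\phi_k(G)$.
Since optimal partitions are hard to compute, practitioners turn to spectral clustering,
which places the nodes in $\Real^k$ by means of Laplacian eigenvectors and groups the resulting points.

Peng et al.\ \cite{Pen17} explained the success of this method through the ratio
$\Upsilon = \lambda_{k+1}/\phi_k(G)$, where $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue of the normalized Laplacian.
Their theorem and its refinements \cite{Kol16, Miz20, Mac22} say that the output is close to an optimal partition when $\Upsilon$ is large.
Mizutani \cite{Miz18} obtained an exact guarantee.
His algorithm, ELLI, groups the points with the help of an enclosing ellipsoid,
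and its output is optimal as soon as $\Upsilon$ passes a threshold.
He left open whether the threshold can be lowered.

One parameter is needed to discuss this question.
For an optimal partition $\{S_1, \ldots, S_k\}$,
let $N$ be the maximum over $i$ of the volume of $S_i$ divided by the smallest degree in $S_i$.
In a regular graph, $N$ is the size of the largest cluster.
Mizutani's threshold is never below $4615\,kN$.
A threshold of order $N$, for a semidefinite program, can be derived from a theorem of Ling and Strohmer \cite{Lin20}.
Both results rest on every node belonging unmistakably to one cluster.
That property can fail at $\Upsilon \approx 2N$, where optimal partitions cease to be unique.
We show that the problem stays tractable past this point, and we find where it becomes hard.

\subsection{Our Contributions}

We design an algorithm called CORE.
It first computes $k$ disjoint sets, the cores, which extend to an optimal partition,
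and then distributes the remaining nodes optimally.
Our results are the following.

\begin{itemize}
 \item CORE finds an optimal partition in polynomial time if $\Upsilon > \frac{2}{3}N + 31$ and $\Upsilon \ge 100$
       (Theorem \ref{Theo: main}).
       Nothing else is assumed about $k$, the degrees, or the cluster sizes.
       The task is NP-hard for $\Upsilon \ge \frac{2}{3}N - 3$ (Theorem \ref{Theo: hardness}).
       Unless $\mathrm{P} = \mathrm{NP}$, the best threshold valid for all $k$ is therefore $\frac{2}{3}N + O(1)$.

 \item At the price of more time, CORE is exact for every gap $\Upsilon \ge 100$.
       On a regular graph with $n$ nodes, the extra factor is $2^{O(n/\Upsilon)}$.
       For fixed $k$ and arbitrary degrees, a gap of order $N/\log n$ suffices for polynomial time
       (Corollary \ref{Coro: main}).
       No smaller order suffices under the Exponential Time Hypothesis (ETH).

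 \item ELLI, with no modification, is exact for $\Upsilon \ge 23N$ (Theorem \ref{Theo: ELLI}).
       This removes from Mizutani's theorem both the factor $k$
       and the requirement that each cluster have a unique node of largest degree.
\end{itemize}

Section \ref{Sec: preliminaries} fixes terminology and recalls ELLI.
Section \ref{Sec: results} presents CORE, states the results, and compares them with earlier work.
Section \ref{Sec: analysis} analyzes CORE, Section \ref{Sec: hardness} proves the lower bounds,
and Section \ref{Sec: ELLI} analyzes ELLI.

\medskip \noindent
{\it Notation for vectors, matrices and sets.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\bm{e}_u$ for the $u$th coordinate vector,
$\bm{1}_X$ for the indicator vector of a set $X$, and $X \sd Y$ for the symmetric difference.

\section{Preliminaries} \label{Sec: preliminaries}

\subsection{Graphs and Laplacians}

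A graph $G$ has node set $V = \{1, \ldots, n\}$ and symmetric nonnegative weights $w(u,v)$.
All degrees $d_u = \sum_v w(u,v)$ are positive, and $G$ is \emph{regular} if they are equal.
The smallest positive weight is $w_{\min}$.
In statements about running time, the weights are rational
and $\mathrm{poly}$ stands for a fixed polynomial in the input length.

Let $\bm{W}$ be the matrix of weights and $\bm{D}$ the diagonal matrix of degrees.
The normalized Laplacian $\LC = \bm{D}^{-1/2}(\bm{D} - \bm{W})\bm{D}^{-1/2}$
has eigenvalues $0 = \lambda_1 \le \cdots \le \lambda_n$ with orthonormal eigenvectors $\bm{f}_1, \ldots, \bm{f}_n$.
For $2 \le k < n$, we put $\bm{F} = [\bm{f}_1, \ldots, \bm{f}_k]$ and $\Pib = \bm{F}\bm{F}^\top$.

\subsection{Conductance}

For disjoint $X, Y \subseteq V$, let $w(X,Y)$ be the total weight between them.
The volume, the cut size and, if $X \neq \emptyset$, the conductance of $X$ are
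\[
 \mu(X) = \sum_{u \in X} d_u, \qquad c(X) = w(X, V \setminus X), \qquad \phi(X) = \frac{c(X)}{\mu(X)}.
\]
We use three standard inequalities, which hold for all $X, Y \subseteq V$ and can be checked edge by edge:
\begin{align}
 c(X \cap Y) + c(X \cup Y) &\le c(X) + c(Y), \label{Eq: sub} \\
 c(X \setminus Y) + c(Y \setminus X) &\le c(X) + c(Y), \label{Eq: posi} \\
 c(X \sd Y) &\le c(X) + c(Y). \label{Eq: sym}
\end{align}

A $k$-way partition $\Gamma = \{S_1, \ldots, S_k\}$ consists of $k$ nonempty disjoint sets, its clusters, that cover $V$.
Its \emph{value} is $\max_i \phi(S_i)$.
The least value is $\phi_k(G)$, and a partition attaining it is \emph{optimal}.
If $\phi_k(G) = 0$, an optimal partition can be read off from the connected components.
We therefore assume $\phi_k(G) > 0$ and put $\Upsilon = \lambda_{k+1}/\phi_k(G)$.

For a partition $\Gamma$, the vectors $\gb_i = \bm{D}^{1/2}\bm{1}_{S_i}/\sqrt{\mu(S_i)}$ are orthonormal.
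Let $\Pib_\Gamma = \sum_i \gb_i \gb_i^\top$.
Part (a) of the next lemma is the degree-weighted form of an observation of Sinop \cite{Sin16}; see Lemma 2.13 there.

\begin{lemm} \label{Lemm: structure}
 Let $\lambda_{k+1} > 0$, and let $\Gamma = \{S_1, \ldots, S_k\}$ have value at most $\epsilon \lambda_{k+1}$.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\|\Pib - \Pib_\Gamma\|_2 \le \sqrt{2\epsilon}$.
  \item If $\mu(X \cap S_i) \le \beta \mu(S_i)$ for all $i$, then
        $c(X) \ge \bigl(1 - (\sqrt{\beta} + \sqrt{2\epsilon})^2\bigr) \lambda_{k+1} \mu(X)$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 (a) Every vector $\bm{y} = \bm{D}^{1/2} \sum_i a_i \bm{1}_{S_i}$ in the range of $\Pib_\Gamma$ satisfies
 \[
  \lambda_{k+1} \|(\bm{I} - \Pib)\bm{y}\|_2^2 \le \bm{y}^\top \LC \bm{y}
  = \sum_{i<j} w(S_i,S_j)(a_i - a_j)^2 \le 2 \sum_i a_i^2 c(S_i) \le 2\epsilon \lambda_{k+1} \|\bm{y}\|_2^2.
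 \]
 Thus $\|(\bm{I} - \Pib)\Pib_\Gamma\|_2 \le \sqrt{2\epsilon}$.
 For orthogonal projections of equal rank, this norm equals $\|\Pib - \Pib_\Gamma\|_2$ \cite[Section 2.5]{Gol13}.

 (b) Let $\bm{x} = \bm{D}^{1/2}\bm{1}_X$.
 Then $\|\bm{x}\|_2^2 = \mu(X)$ and
 $\|\Pib_\Gamma \bm{x}\|_2^2 = \sum_i \mu(X \cap S_i)^2/\mu(S_i) \le \beta \mu(X)$.
 By (a), $\|\Pib \bm{x}\|_2 \le (\sqrt{\beta} + \sqrt{2\epsilon}) \|\bm{x}\|_2$.
 Finally, $c(X) = \bm{x}^\top \LC \bm{x} \ge \lambda_{k+1} (\|\bm{x}\|_2^2 - \|\Pib \bm{x}\|_2^2)$.
\end{proof}

We say that $X$ \emph{captures} $S_i$ if $\mu(X \cap S_i) > \mu(S_i)/2$.
Two sets that capture the same cluster must intersect.
When $\epsilon \le 1/100$, part (b) with $\beta = 1/2$ gives
\begin{equation} \label{Eq: expansion}
 c(X) \ge 0.28\, \lambda_{k+1}\, \mu(X) \quad \mbox{if $X$ captures no cluster.}
\end{equation}

\subsection{Spectral Clustering Algorithm ELLI}

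ELLI \cite{Miz18} has three steps.
\begin{enumerate}
 \item Embed each node $u$ as $\bm{p}_u = \bm{F}^\top \bm{e}_u \in \Real^k$.
 \item Find the positive definite $\bm{M}$ that minimizes $-\log\det \bm{M}$
       subject to $\bm{p}_u^\top \bm{M} \bm{p}_u \le 1$ for all $u$.
       Let $I$ be the set of nodes whose constraints are tight.
       If $|I| > k$, retain the $k$ nodes of $I$ selected by the successive projection algorithm (SPA).
       In each of its $k$ rounds, SPA selects a node whose point is farthest from the linear span of the points selected before.
 \item Let $u_1, \ldots, u_k$ be the retained nodes.
       Put each node $v$ in a group $i$ for which the angle between $\bm{p}_v$ and $\bm{p}_{u_i}$ is smallest.
\end{enumerate}

To state its guarantee, fix an optimal partition and let $d_{i,1} \le \cdots \le d_{i,n_i}$ be the degrees in $S_i$.
Let $\theta_{\min}$ and $\theta_{\max}$ be the least and greatest of the numbers $\sqrt{d_{i,j}/d_{i,n_i}}$ with $j < n_i$, and put
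\[
 \alpha = \min_i \sqrt{\frac{d_{i,n_i}}{\mu(S_i)}}, \qquad
 \theta = \min \Bigl\{ \frac{1 - \theta_{\max}}{2}, \ (17 - 12\sqrt{2})\theta_{\min} \Bigr\}.
\]

\begin{theo}[Theorem 2 of \cite{Miz18}] \label{Theo: Mizutani}
 ELLI returns an optimal $k$-way partition whenever $\Upsilon > 4k/(\theta\alpha)^2$.
\end{theo}

Our conditions use the quantities
\[
 N_i = \frac{\mu(S_i)}{d_{i,1}}, \qquad N = \max_i N_i, \qquad \Nsum = \sum_i N_i.
\]
They satisfy $n \le \Nsum \le kN$, and $N_i = |S_i|$ if $G$ is regular.
A hypothesis involving them is required to hold for just one optimal partition.
Since $\theta_{\min} \alpha \le N^{-1/2}$, the threshold of Theorem \ref{Theo: Mizutani} obeys
\begin{equation} \label{Eq: old threshold}
 \frac{4k}{(\theta\alpha)^2} \ge 4(17 + 12\sqrt{2})^2 kN > 4615\, kN.
\end{equation}
It is infinite if the two largest degrees in some cluster coincide.

\section{Algorithm and Analysis Results} \label{Sec: results}

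\subsection{Outline of CORE}

Take a number $\gamma$ between $2\phi_k(G)$ and $3\phi_k(G)$, and consider the penalized cut size
\[
 h(X) = c(X) + \gamma \mu(X).
\]
The core $C_i$ will be the smallest minimizer of $h$ among the sets that capture $S_i$.
Because of the penalty, a core contains only nodes that lower its cut size substantially.
As a result, moving $C_i$ entirely into the $i$th cluster does not raise the value of the partition.

The cores can be computed without knowing the clusters.
For a nonempty $Z \subseteq V$, minimizing $h(X)$ over $Z \subseteq X \subseteq V$ amounts to the convex program
\[
 \mbox{minimize} \ \ \sum_{u<v} w(u,v)|x_u - x_v| + \gamma \sum_u d_u x_u
 \quad \mbox{subject to} \ \ \bm{x} \in [0,1]^n, \ \ x_u = 1 \ (u \in Z).
\]
This is a minimum cut problem with source $Z$ and a new sink joined to each $u$ with capacity $\gamma d_u$.
One maximum flow computation yields the minimizing set $X(Z)$ that is contained in all the others.
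We will see that $X(Z) = C_i$ for a suitable small seed $Z$, so it is enough to try all seeds.

It remains to distribute the set $U$ of nodes that lie in no core.
Suppose that $B, B' \subseteq U$ both extend $C_i$ to a set of conductance at most $\phi_k(G)$.
By (\ref{Eq: sym}), $c(B \sd B')$ is at most about $2\phi_k(G)\mu(S_i)$.
By Lemma \ref{Lemm: structure}, it is at least about $\lambda_{k+1}\mu(B \sd B')$.
Hence $B$ and $B'$ differ in at most about $2N/\Upsilon$ nodes of degree $d_{i,1}$ or more.
The constant $\frac{2}{3}$ marks the point where this number falls below three.
Call a family of sets \emph{narrow} if $|B \sd B'| \le 2$ for all its members $B, B'$.

\begin{lemm} \label{Lemm: matching}
 Given explicit narrow families $\BC_1, \ldots, \BC_k$ of subsets of $U$,
 one can in polynomial time find $B_1 \in \BC_1, \ldots, B_k \in \BC_k$
 that cover each element of $U$ exactly once, or determine that none exist.
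\end{lemm}

The Appendix proves the lemma by a reduction to nonbipartite matching.

\subsection{Description of the Algorithm}

Algorithm \ref{Alg: CORE} specifies CORE. An integer $r \ge 1$ controls how much time it may spend.
For disjoint sets $C_1, \ldots, C_k$ and $U = V \setminus \bigcup_i C_i$, we write
\[
 \BC_i(t, \delta) = \{ B \subseteq U : |B| \le 2, \ \phi(C_i \cup B) \le t, \ d_v \ge \delta \ \mbox{for all} \ v \in B \}.
\]

\begin{algorithm}[ht]
 \caption{CORE} \label{Alg: CORE}
 \smallskip
 Input: a graph $G$, the number $k$ of clusters, and an integer $r \ge 1$. \\
 Output: a partition of least value among those recorded.

 \smallskip
 Record an arbitrary $k$-way partition.
 Split $V$ arbitrarily into $\lceil n/r \rceil$ blocks of at most $r$ nodes.
 A \emph{seed} is a nonempty set that has at most $12$ nodes or lies inside a block.
 Run Steps 1--4 for each $\gamma = 3 (2/3)^j$, $j = 0, 1, \ldots$, with $\gamma \ge 2w_{\min}/\mu(V)$.
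 \begin{enumerate}[1.]
  \item Compute $X(Z)$ for every seed $Z$. List the distinct sets $X(Z)$ of conductance at most $\gamma$.
  \item Scan the list in nondecreasing order of $h$, breaking ties in favor of fewer nodes.
        Keep a set if it is disjoint from all sets kept so far.
        Unless exactly $k$ sets are kept, go to the next $\gamma$.
        Call them $C_1, \ldots, C_k$, and let $U = V \setminus \bigcup_i C_i$.
  \item Do the following for each number $t$ of the form $\phi(C_\ell \cup B)$ with $B \subseteq U$ and $|B| \le 2$.
        For each $i$, let $\delta_i$ be the smallest of $d_1, \ldots, d_n$ for which $\BC_i(t, \delta_i)$ is narrow;
        skip $t$ if there is none.
        Apply Lemma \ref{Lemm: matching} to these $k$ families.
        If it finds $B_1, \ldots, B_k$, record $\{C_1 \cup B_1, \ldots, C_k \cup B_k\}$.
  \item If $|U| \le r/2$, record a partition of least value
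        among those whose $i$th cluster contains $C_i$ for every $i$.
 \end{enumerate}
\end{algorithm}

Step 4 is carried out by dynamic programming over the subsets $Y \subseteq U$.
Starting from $\tau_1(Y) = \phi(C_1 \cup Y)$, we compute
\[
 \tau_i(Y) = \min_{B \subseteq Y} \max \{ \tau_{i-1}(Y \setminus B), \ \phi(C_i \cup B) \}
\]
and trace back from $\tau_k(U)$. This takes at most $k 3^{r/2} \le k 2^r$ evaluations.
There are at most $n^{12} + n2^r$ seeds and polynomially many values of $\gamma$ and $t$.
CORE therefore runs in time $2^r \cdot \mathrm{poly}$ on every input.
It computes no eigenvectors and does not need to know $\Upsilon$ or $N$.

\subsection{Results of Performance Analysis}

The following is our main theorem.

\begin{theo} \label{Theo: main}
 Let a graph $G$ satisfy $\Upsilon \ge 100$ and at least one of the conditions
 \[
  \mbox{\normalfont (H1)} \quad \Upsilon > \frac{2}{3}N + 31, \qquad\qquad
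  \mbox{\normalfont (H2)} \quad \Upsilon \ge \frac{10 \Nsum}{r}.
 \]
 Then CORE returns an optimal $k$-way partition of $G$ in time $2^r \cdot \mathrm{poly}$.
 In particular, under {\normalfont (H1)} it does so in polynomial time with $r = 1$.
\end{theo}

By (\ref{Eq: old threshold}), every graph covered by Theorem \ref{Theo: Mizutani} satisfies (H1) and $\Upsilon \ge 100$.
Two choices of $r$ deserve a separate statement.

\begin{coro} \label{Coro: main}
 \begin{enumerate}[{\normalfont (a)}]
  \item If $\Upsilon \ge \max\{100, \ 10kN/\log_2 n\}$, an optimal partition can be found in polynomial time.
  \item Given a regular graph and a number $\Upsilon_0$ with $100 \le \Upsilon_0 \le \Upsilon$,
        an optimal partition can be found in time $2^{10n/\Upsilon_0} \cdot \mathrm{poly}$.
 \end{enumerate}
\end{coro}

The next theorem shows that (H1) is optimal up to an additive constant,
and that part (a) of the corollary has the optimal order for fixed $k$.
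Recall that ETH asserts that, for some $\delta > 0$,
3-SAT with $s$ variables cannot be solved in time $2^{\delta s} \cdot \mathrm{poly}$.

\begin{theo} \label{Theo: hardness}
 \begin{enumerate}[{\normalfont (a)}]
  \item Fix an integer $m \ge 200$.
        With $k$ part of the input, finding an optimal $k$-way partition is NP-hard
        even on regular graphs promised to satisfy $m \le N \le m + 4$ and $\Upsilon \ge \frac{2}{3}N - 3$.
  \item Fix $k \ge 2$ and a positive function $\kappa(n)$ tending to infinity.
        Under ETH, no polynomial-time algorithm finds an optimal $k$-way partition
        of every graph with $\Upsilon \ge \max\{100, \ N/(\kappa(n)\log_2 n)\}$.
 \end{enumerate}
\end{theo}

Finally, ELLI comes within a constant factor of (H1).

\begin{theo} \label{Theo: ELLI}
 If $\Upsilon \ge 23N$, then ELLI returns an optimal $k$-way partition.
 The same holds if the ellipsoid is dropped and SPA is run on all nodes.
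\end{theo}

The second sentence answers a question about SPA raised at the end of \cite{Miz18}.

\subsection{Related Work}

The analyses of $k$-means based spectral clustering bound the volume that is misclassified.
Peng et al.\ \cite{Pen17} assumed $\Upsilon = \Omega(k^3)$, and the assumption was relaxed in \cite{Kol16, Miz20}.
For clusters of nearly equal volume, Macgregor and Sun \cite{Mac22} needed only a constant gap
and obtained total error $O(\mu(V)/\Upsilon)$.
For edge expansion, Sinop \cite{Sin16} obtained relative error $O(\Upsilon^{-1/2})$ on every cluster,
and noted that clusters with $O(\sqrt{\Upsilon})$ nodes are then recovered exactly.
Sun, Zhang and Zhou \cite{Sun26} recently used minimum cuts to turn approximate solutions
into $(1+\varepsilon)$-approximate ones under a combinatorial gap that grows as $1/\varepsilon$.
Their $k$ disjoint sets need not cover $V$.

The closest exact result known to us, besides Theorem \ref{Theo: Mizutani}, is due to Ling and Strohmer \cite{Lin20}.
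Let $\psi$ be the largest fraction of its degree that a node sends outside its cluster,
and let $\lambda_{\mathrm{iso}}$ be the value of $\lambda_{k+1}$ after the edges between clusters are deleted.
They showed that a semidefinite relaxation of normalized cut recovers the partition
if $\psi/(1-\psi) < \lambda_{\mathrm{iso}}/4$.
Boedihardjo et al.\ \cite{Boe21} proved related results for ratio cut.
Since $\psi \le N\phi_k(G)$, $\lambda_{\mathrm{iso}} \ge \lambda_{k+1} - 2\psi$ and $\lambda_{k+1} \le 2$,
the condition follows from $\Upsilon \ge 8N$.
So a threshold of order $N$ is implicit in \cite{Lin20};
what Theorem \ref{Theo: ELLI} adds is that ELLI attains it.
Conditions on $\psi$ also cover some graphs that our hypotheses do not.

None of these approaches can reach (H1).
Join one extra node evenly to two cliques of size $m$, choosing the weights so that all degrees are one.
For $m \ge 50$, Lemma \ref{Lemm: cliques} below shows that this graph has two optimal partitions and $\Upsilon \ge 2N - 2$.
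An error bound valid for every optimal partition cannot force exactness here,
and the condition of \cite{Lin20} fails because $\psi = 1/2$.

Several of our tools have classical origins.
Enumerating seeds for minimum cuts goes back to Goldschmidt and Hochbaum \cite{Gol94},
and cuts with volume terms are used in flow-based cut improvement \cite{And08}.
Lemma \ref{Lemm: uncrossing} adapts to conductance the uncrossing arguments
of Dahlhaus et al.\ \cite{Dah94} and of Svitkina and Tardos \cite{Svi04} for multiway cuts.
The matching gadgets are of the kind used for general factors \cite{Cor88}.
Our first reduction follows the pattern of the hardness proof for graph balancing \cite{Ebe14}.
The second starts from \textsc{Partition}, as does Papadimitriou's hardness proof for normalized cut in \cite{Shi00}.

\section{Analysis of the Algorithm} \label{Sec: analysis}

In this section, $\Upsilon \ge 100$ and $\Gamma = \{S_1, \ldots, S_k\}$ is the optimal partition that defines the $N_i$.
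We abbreviate $\lambda = \lambda_{k+1}$, $\epsilon = 1/\Upsilon$ and $\phi_* = \phi_k(G) = \epsilon\lambda$.
As $w_{\min}/\mu(V) \le \phi_* \le 1$, one of the values $\gamma$ tried by CORE satisfies
\[
 2\phi_* \le \gamma \le 3\phi_* \le 0.03\lambda.
\]
We fix this $\gamma$.

\subsection{Steps 1 and 2}

An \emph{$i$-minimizer} is a set that minimizes $h$ among the sets capturing $S_i$.

\begin{prop} \label{Prop: cores}
 \begin{enumerate}[{\normalfont (a)}]
  \item Every $i$-minimizer $X$ satisfies $\mu(X \cap S_j) \le 8\epsilon\mu(S_j)$ for $j \neq i$,
        $\mu(X \sd S_i) \le 8\epsilon\mu(S_i)$, and $\phi(X) \le \gamma$.
  \item There is an $i$-minimizer $C_i$, called the $i$th \emph{core}, that is contained in every $i$-minimizer.
  \item The cores are pairwise disjoint.
 \end{enumerate}
\end{prop}
\begin{proof}
 (a) Let $j \neq i$, $Y = X \cap S_j$ and $z = w(Y, X \setminus Y)$.
 Then $z \le c(Y)$ and $z \le c(S_j) \le \phi_* \mu(S_j)$.
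 The set $X \setminus Y$ still captures $S_i$, so
 \[
  0 \le h(X \setminus Y) - h(X) = 2z - c(Y) - \gamma\mu(Y).
 \]
 It follows that $\gamma\mu(Y) \le z \le \phi_*\mu(S_j)$, and hence $\mu(Y) \le \mu(S_j)/2$.
 Now (\ref{Eq: expansion}) gives $0.28\lambda\mu(Y) \le c(Y) \le 2z \le 2\phi_*\mu(S_j)$, which proves the first bound.

 Consequently, $\Delta = X \sd S_i$ captures no cluster.
 From $h(X) \le h(S_i)$ we get $c(X) \le c(S_i) + \gamma\mu(\Delta)$.
 By (\ref{Eq: expansion}) and (\ref{Eq: sym}),
 \[
  0.28\lambda\mu(\Delta) \le c(\Delta) \le c(X) + c(S_i) \le 2\phi_*\mu(S_i) + 0.03\lambda\mu(\Delta),
 \]
 which proves the second bound.
 Thus $c(X) \le (1 + 24\epsilon)\phi_*\mu(S_i) \le 1.24\phi_*\mu(S_i)$ and $\mu(X) \ge 0.92\mu(S_i)$,
 so $\phi(X) \le 2\phi_* \le \gamma$.

 (b) Let $X$ and $X'$ be $i$-minimizers.
 Each misses at most $8\%$ of the volume of $S_i$, so $X \cap X'$ and $X \cup X'$ both capture $S_i$.
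 By (\ref{Eq: sub}), $h(X \cap X') + h(X \cup X') \le h(X) + h(X')$.
 Hence $X \cap X'$ is an $i$-minimizer, and so is the intersection of all $i$-minimizers.

 (c) Let $i \neq j$. By (a), $C_i \setminus C_j$ contains at least $84\%$ of the volume of $S_i$ and so captures it.
 Likewise, $C_j \setminus C_i$ captures $S_j$. By (\ref{Eq: posi}),
 \[
  h(C_i) + h(C_j) \le h(C_i \setminus C_j) + h(C_j \setminus C_i) \le h(C_i) + h(C_j) - 2\gamma\mu(C_i \cap C_j).
 \]
 Therefore $C_i \cap C_j = \emptyset$.
\end{proof}

\begin{lemm} \label{Lemm: seed}
 If $Z \subseteq C_i \cap S_i$ and $\mu(Z) \ge 8\epsilon\mu(S_i)$, then $X(Z) = C_i$.
\end{lemm}
\begin{proof}
 Put $X = X(Z)$ and $Y = X \cap S_i$.
 Since $Z \subseteq C_i$, we have $h(X) \le h(C_i) \le h(S_i) \le 4\phi_*\mu(S_i)$.
 By (\ref{Eq: sub}), $c(Y) \le c(X) + c(S_i) \le 5\phi_*\mu(S_i)$.

 Suppose that $X$ does not capture $S_i$.
 Then (\ref{Eq: expansion}) gives $\mu(Y) \le (5/0.28)\epsilon\mu(S_i) \le 0.18\mu(S_i)$.
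 Lemma \ref{Lemm: structure}(b) with $\beta = 0.18$ now gives $c(Y) \ge 0.68\lambda\mu(Y)$.
 Hence $\mu(Y) \le (5/0.68)\epsilon\mu(S_i) < \mu(Z)$, contradicting $Z \subseteq Y$.

 So $X$ captures $S_i$. As $h(X) \le h(C_i)$, it is an $i$-minimizer, and $C_i \subseteq X$.
 Then $C_i$ also minimizes $h$ over the supersets of $Z$, so $X \subseteq C_i$.
\end{proof}

\begin{theo} \label{Theo: steps 1 and 2}
 Under {\normalfont (H1)} or {\normalfont (H2)}, the sets kept in Step 2 are exactly the $k$ cores.
\end{theo}
\begin{proof}
 We first find, for each $i$, a seed to which Lemma \ref{Lemm: seed} applies.
 Recall that $\mu(C_i \cap S_i) \ge 0.92\mu(S_i)$.
 Assume (H1). If $C_i \cap S_i$ has at most $12$ nodes, it is such a seed.
 Otherwise, any $12$ of its nodes have volume at least $12\mu(S_i)/N > 8\epsilon\mu(S_i)$.
 Assume instead (H2). Since $n \le \Nsum$, there are at most $\Upsilon/10 + 1 \le 0.11\Upsilon$ blocks.
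 One of them meets $C_i \cap S_i$ in a set of volume at least $0.92\mu(S_i)/(0.11\Upsilon) > 8\epsilon\mu(S_i)$.
 In both cases, as $\phi(C_i) \le \gamma$, Step 1 lists $C_i$.

 We now show by induction along the scan that a set is kept if and only if it is a core.
 A core is kept because it is disjoint from the other cores.
 Let $X$ be a listed set that is not a core.
 Since $\phi(X) \le \gamma < 0.28\lambda$, it captures some $S_j$ by (\ref{Eq: expansion}).
 Either $h(C_j) < h(X)$, or $h(C_j) = h(X)$ and $C_j \subsetneq X$.
 So $C_j$ was scanned earlier and kept.
 It intersects $X$, because both capture $S_j$. Hence $X$ is rejected.
\end{proof}

\subsection{Steps 3 and 4}

The following exchange lemma will show that the cores extend to an optimal partition.
It is used again in Section \ref{Sec: hardness}.

\begin{lemm} \label{Lemm: uncrossing}
 In any graph, let $\{T_1, \ldots, T_k\}$ be a partition of value at most $t$.
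 Let $K_1, \ldots, K_k$ be disjoint nonempty sets such that, for every $i$,
 \begin{equation} \label{Eq: uncrossing}
  c(Y) \ge c(K_i) + t\mu(K_i \setminus Y) \quad \mbox{whenever} \quad K_i \cap T_i \subseteq Y \subseteq K_i.
 \end{equation}
 Then the sets $K_i \cup (T_i \setminus \bigcup_j K_j)$ form a partition of value at most $t$.
\end{lemm}
\begin{proof}
 Start with $P_j = T_j$ for all $j$.
 For $i = 1, \ldots, k$ in turn, replace $P_i$ by $P_i \cup K_i$ and every other $P_j$ by $P_j \setminus K_i$.
 This ends with the stated sets. We check that each round preserves $c(P_j) \le t\mu(P_j)$ for all $j$.

 The nodes of $K_i \cap T_i$ never move.
 In round $i$, (\ref{Eq: uncrossing}) therefore applies to $Y = K_i \cap P_i$
 and to $Y = K_i \setminus P_j$ for $j \neq i$.
 With (\ref{Eq: sub}) and (\ref{Eq: posi}), this gives
 \begin{align*}
  c(P_i \cup K_i) &\le c(P_i) + c(K_i) - c(K_i \cap P_i) \le c(P_i) \le t\mu(P_i \cup K_i), \\
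  c(P_j \setminus K_i) &\le c(P_j) + c(K_i) - c(K_i \setminus P_j) \le c(P_j) - t\mu(K_i \cap P_j) \le t\mu(P_j \setminus K_i). \qedhere
 \end{align*}
\end{proof}

Let $U$ be the set of nodes outside the cores, and put $A_i = S_i \cap U$.
Call $B \subseteq U$ \emph{admissible for $i$} if $\phi(C_i \cup B) \le \phi_*$.

\begin{theo} \label{Theo: steps 3 and 4}
 The partition $\{C_1 \cup A_1, \ldots, C_k \cup A_k\}$ is optimal.
 Moreover, if $B$ and $B'$ are admissible for $i$, then
 \begin{equation} \label{Eq: diameter}
  \max \{ \mu(B), \ \mu(B \sd B') \} \le \frac{2\mu(S_i)}{\Upsilon - 31}.
 \end{equation}
\end{theo}
\begin{proof}
 If $C_i \cap S_i \subseteq Y \subseteq C_i$, then $Y$ captures $S_i$.
 So $h(Y) \ge h(C_i)$, that is, $c(Y) \ge c(C_i) + \gamma\mu(C_i \setminus Y)$.
 Lemma \ref{Lemm: uncrossing} with $T_i = S_i$, $K_i = C_i$ and $t = \phi_*$ proves the first assertion.

 By Proposition \ref{Prop: cores}(a), $\mu(U \cap S_j) \le 8\epsilon\mu(S_j)$ for all $j$.
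 Since $(\sqrt{8\epsilon} + \sqrt{2\epsilon})^2 = 18\epsilon$, Lemma \ref{Lemm: structure}(b) gives
 \begin{equation} \label{Eq: U expands}
  c(Y) \ge (\Upsilon - 18)\phi_*\mu(Y) \quad \mbox{for all} \ Y \subseteq U.
 \end{equation}
 Let $B$ be admissible for $i$.
 From $h(C_i) \le h(C_i \cup B)$ we get $c(C_i) \le c(C_i \cup B) + 3\phi_*\mu(B)$. By (\ref{Eq: sym}),
 \[
  c(B) \le c(C_i) + c(C_i \cup B) \le 2\phi_* \bigl( \mu(C_i) + \mu(B) \bigr) + 3\phi_*\mu(B).
 \]
 Together with (\ref{Eq: U expands}), this yields $\mu(B) \le \sigma$, where $\sigma = 2\mu(C_i)/(\Upsilon - 23)$.
 If $B'$ is admissible too, then (\ref{Eq: sym}) gives
 \[
  c(B \sd B') \le c(C_i \cup B) + c(C_i \cup B') \le \phi_* \bigl( 2\mu(C_i) + 2\sigma \bigr) = (\Upsilon - 21)\phi_*\sigma.
 \]
 So $\mu(B \sd B') \le \sigma$ by (\ref{Eq: U expands}).
 Finally, $\mu(C_i) \le (1 + 8/\Upsilon)\mu(S_i)$ and $(1 + 8/\Upsilon)(\Upsilon - 31) \le \Upsilon - 23$.
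 Hence $\sigma \le 2\mu(S_i)/(\Upsilon - 31)$.
\end{proof}

\subsection{Proofs of Theorem \ref{Theo: main} and Corollary \ref{Coro: main}}

\begin{proof}[Proof of Theorem \ref{Theo: main}]
 The running time was established in Section \ref{Sec: results}.
 Everything that CORE records is a $k$-way partition,
 so it suffices to show that an optimal one is recorded for our fixed $\gamma$.
 By Theorem \ref{Theo: steps 1 and 2}, Step 2 produces the cores.
 By Theorem \ref{Theo: steps 3 and 4}, each $A_i$ is admissible for $i$.

 Assume (H1). The right side of (\ref{Eq: diameter}) is then less than $3\mu(S_i)/N \le 3d_{i,1}$.
 This has two consequences.
 First, $|A_i| \le 2$, so $A_i \in \BC_i(\phi_*, d_{i,1})$.
 Second, $\BC_i(\phi_*, d_{i,1})$ is narrow,
 because its members are admissible and contain only nodes of degree at least $d_{i,1}$.
 Step 3 tries $t = \max_i \phi(C_i \cup A_i) = \phi_*$.
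 For this $t$, each $\delta_i$ exists and is at most $d_{i,1}$, so $A_i \in \BC_i(t, \delta_i)$.
 The sets $A_1, \ldots, A_k$ cover each element of $U$ exactly once.
 Thus the algorithm of Lemma \ref{Lemm: matching} finds a solution,
 and the partition recorded has value at most $\phi_*$.

 Assume (H2). By (\ref{Eq: diameter}), $|A_i| \le 2N_i/(\Upsilon - 31) \le 3N_i/\Upsilon$.
 Hence $|U| \le 3\Nsum/\Upsilon \le r/2$, and Step 4 is executed.
 The partition it records is optimal by Theorem \ref{Theo: steps 3 and 4}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro: main}]
 For (a), take $r = \lceil \log_2 n \rceil$ and use $\Nsum \le kN$.
 For (b), take $r = \lceil 10n/\Upsilon_0 \rceil$ and use $\Nsum = n$.
 Condition (H2) holds in both cases.
\end{proof}

\section{Hardness Below the Threshold} \label{Sec: hardness}

Both parts of Theorem \ref{Theo: hardness} use one construction.
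The node set is the disjoint union of cliques $K_1, \ldots, K_k$, each with at least two nodes, and an independent set $U$.
We choose numbers $a_{iv} \ge 0$ for $v \in U$ such that
$\sum_i a_{iv} > 0$ and $b_i := \sum_{v} a_{iv} \le |K_i|/100$.
Each $v \in U$ is joined to every node of $K_i$ with weight $a_{iv}/|K_i|$.
Distinct nodes of $K_i$ are joined with weight $\omega_i = (1 - b_i/|K_i|)/(|K_i| - 1)$.
Clique nodes then have degree one, $d_v = \sum_i a_{iv}$ for $v \in U$, and
\begin{equation} \label{Eq: clique conductance}
 \phi(K_i \cup B) = \frac{b_i + \sum_{v \in B} (d_v - 2a_{iv})}{|K_i| + \mu(B)} \quad \mbox{for} \ B \subseteq U.
\end{equation}
Call a partition \emph{standard} if its $i$th cluster contains $K_i$ for every $i$.

\begin{lemm} \label{Lemm: cliques}
 This graph has $\lambda_{k+1} \ge 1$.
 Suppose that it has a standard partition $\{R_1, \ldots, R_k\}$ of value at most $1/100$
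 with $\mu(R_i \setminus K_i) \le |K_i|/2$ for all $i$.
 Then some optimal partition is standard.
\end{lemm}
\begin{proof}
 If $\bm{x}$ sums to zero on every $K_i$, then
 $\bm{x}^\top \bm{W} \bm{x} = -\sum_i \omega_i \sum_{u \in K_i} x_u^2 \le 0$.
 So $\bm{x}^\top (\bm{D} - \bm{W}) \bm{x} \ge \bm{x}^\top \bm{D} \bm{x}$ on a subspace of codimension $k$,
 and $\lambda_{k+1} \ge 1$ by the Courant--Fischer theorem.

 Let $\{T_1, \ldots, T_k\}$ be optimal. Its value $t$ is at most $1/100$.
 By (\ref{Eq: expansion}), applied to the partition $\{R_1, \ldots, R_k\}$, each $T_j$ captures some $R_i$.
 Disjoint sets cannot capture the same cluster, so after renumbering $T_i$ captures $R_i$. Then
 \[
  |T_i \cap K_i| \ge \frac{\mu(R_i)}{2} - \mu(R_i \setminus K_i) = \frac{|K_i| - \mu(R_i \setminus K_i)}{2} \ge \frac{|K_i|}{4}.
 \]
 As $\omega_i \ge 0.99/|K_i|$, every $Y$ with $T_i \cap K_i \subseteq Y \subseteq K_i$ satisfies
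 \[
  c(Y) - c(K_i) = |K_i \setminus Y| \Bigl( \omega_i |Y| - \frac{b_i}{|K_i|} \Bigr)
  \ge |K_i \setminus Y| \Bigl( \frac{0.99}{4} - 0.01 \Bigr) \ge t\mu(K_i \setminus Y).
 \]
 Lemma \ref{Lemm: uncrossing} now yields a standard partition of value at most $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: hardness}(a)]
 Satisfiability is NP-complete for formulas in which every clause has exactly three literals
 and every literal occurs exactly twice \cite{Ber03}.
 Given such a formula, create a clique of size $m$ for each literal and a clique of size $m+1$ for each clause.
 Put $\eta = 1/(4m)$. The set $U$ has two kinds of nodes, and all $a_{iv}$ not listed are zero.
 \begin{itemize}
  \item Each variable has a node $v$, with $a_{iv} = \frac12$ for the cliques of its two literals.
  \item Each occurrence of a literal in a clause has a node $v$,
        with $a_{iv} = \frac12 - \eta$ for the clique of the literal and $a_{iv} = \frac12 + \eta$ for the clique of the clause.
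 \end{itemize}
 All degrees are one. Each clique is adjacent to three nodes of $U$, and $b_i \le 2 \le m/100$.

 Consider a cluster made of a clique and some nodes of $U$ adjacent to it,
 namely $j$ occurrence nodes and, for a literal, $y \in \{0,1\}$ variable nodes.
 By (\ref{Eq: clique conductance}), its conductance is
 \begin{equation} \label{Eq: literal and clause}
  \frac{\frac32 - 2\eta + 2\eta j}{m + y + j} \ \ \mbox{for a literal}, \qquad
  \frac{\frac32 + 3\eta - 2\eta j}{m + 1 + j} \ \ \mbox{for a clause}.
 \end{equation}
 Giving each occurrence node to its clause and each variable node to its positive literal
 yields a standard partition of value at most $3/(2m) \le 1/100$.
 By Lemma \ref{Lemm: cliques}, $\Upsilon \ge 2m/3$ and some optimal partition $\Gamma$ is standard.
 A cluster of $\Gamma$ with $e \ge 1$ nodes of $U$ not adjacent to its clique
 would have conductance at least $(1.49 + e)/(m + 4 + e) > 3/(2m)$, which is impossible.
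 So (\ref{Eq: literal and clause}) describes all clusters of $\Gamma$.
 In particular, $m \le N \le m + 4$ and $\Upsilon \ge \frac23 N - 3$.
 The promise thus holds whether or not the formula is satisfiable.

 Let $t = (\frac32 - 2\eta)/(m+1)$.
 Since $2\eta(2m+3) \le \frac32$, we have $(\frac32 + 2\eta)/(m+2) \le t$.
 It follows from (\ref{Eq: literal and clause}) that a literal cluster has conductance at most $t$
 if and only if $y = 1$ or $j = 2$,
 and that a clause cluster does if and only if $j \ge 1$.

 Suppose that $\phi_k(G) \le t$. Declare a literal true if its cluster in $\Gamma$ holds the variable node.
 Each false literal holds both of its occurrence nodes.
 Each clause holds an occurrence node, which must therefore belong to a true literal.
 So the formula is satisfied.
 Conversely, take a satisfying assignment.
 Give each variable node to its true literal, the occurrence nodes of true literals to their clauses,
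 and the other occurrence nodes to their literals.
 This partition has value at most $t$.
 The value of an optimal partition therefore decides satisfiability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: hardness}(b)]
 \textsc{Partition} asks whether positive integers $z_1, \ldots, z_s$ with sum $\Sigma$ have a subfamily with sum $\Sigma/2$.
 Under ETH, there is a $\delta > 0$ such that it cannot be solved in time $2^{\delta s}$ times a polynomial in the input length.
 This follows from the sparsification lemma \cite{Imp01} and the usual reduction from 3-SAT,
 which creates $O(1)$ integers per variable and clause; see also \cite{Jan16}.

 Take $k$ cliques of size $m \ge 200s$, and index $U$ by $1, \ldots, 2s$.
 With $z_v = 0$ for $v > s$, put $d_v = 1 + z_v/(2\Sigma)$ and $a_{1v} = a_{2v} = d_v/2$, and let the other $a_{iv}$ be zero.
 Then $b_1 = b_2 = b := s + \frac14$ and $\mu(U) = 2b$.
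 Adding all of $U$ to $K_1$ gives a standard partition of value $b/m$, and Lemma \ref{Lemm: cliques} applies.
 Hence some optimal partition is standard. It has $N \le m + 2b \le 2m$, and
 \[
  \Upsilon \ge \frac{m}{2s} \ge \max \Bigl\{ 100, \ \frac{N}{4s} \Bigr\}.
 \]
 By (\ref{Eq: clique conductance}), $\phi(K_i \cup B) = b/(m + \mu(B))$ for $i = 1, 2$.
 So $\phi_k(G) \le b/(m+b)$ if and only if some $B \subseteq U$ has $\mu(B) = b$.
 This equality says that $|B| = s$ and $\sum_{v \in B} z_v = \Sigma/2$.
 The $s$ zeros can be used to adjust $|B|$, so such a $B$ exists exactly when the instance has a solution.

 Fix a positive integer $q$ and let $m = 2^{\lceil s/q \rceil}$.
 For all large $s$, we have $m \ge 200s$ and $\kappa(n)\log_2 n \ge \kappa(n)s/q \ge 4s$,
 so the graph satisfies the hypothesis of (b).
 A polynomial-time algorithm for such graphs would solve \textsc{Partition}
 in time $2^{O(s/q)}$ times a polynomial, with an implied constant independent of $q$.
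 For large $q$, this contradicts ETH.
\end{proof}

\section{Analysis of ELLI} \label{Sec: ELLI}

The proof in \cite{Miz18} shows that the ellipsoid touches exactly the nodes of largest degree in each cluster.
We show only that it touches every cluster, and leave the rest to SPA.

\begin{proof}[Proof of Theorem \ref{Theo: ELLI}]
 Let $\Gamma = \{S_1, \ldots, S_k\}$ be the optimal partition in the hypothesis.
 Put $a = N^{-1/2}$ and $\bm{R} = \Pib - \Pib_\Gamma$.
 For $u \in S_i$, put $\alpha_u = \sqrt{d_u/\mu(S_i)} \ge a$.
 Using Lemma \ref{Lemm: structure}(a), we have
 \begin{equation} \label{Eq: embedding}
  \bm{F}\bm{p}_u = \Pib\bm{e}_u = \alpha_u \gb_i + \bm{R}\bm{e}_u \ \ (u \in S_i), \qquad
  \|\bm{R}\|_2 \le \sqrt{2/(23N)} \le 0.3a.
 \end{equation}
 Multiplication by $\bm{F}$ preserves lengths and angles.

 \emph{The set $I$ meets every cluster.}
 The Karush--Kuhn--Tucker conditions give $\bm{M}^{-1} = \sum_{u \in I} \nu_u \bm{p}_u \bm{p}_u^\top$ with $\nu_u \ge 0$.
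 Each $u \in I$ satisfies
 $1 = \bm{p}_u^\top \bm{M} \bm{p}_u = \sum_{v \in I} \nu_v (\bm{p}_v^\top \bm{M} \bm{p}_u)^2 \ge \nu_u$.
 By the Cauchy--Schwarz inequality, for every $\bm{y} \in \Real^k$ and every node $v$,
 \[
  (\bm{y}^\top \bm{p}_v)^2 \le (\bm{y}^\top \bm{M}^{-1} \bm{y})(\bm{p}_v^\top \bm{M} \bm{p}_v)
  \le \sum_{u \in I} (\bm{y}^\top \bm{p}_u)^2.
 \]
 Take $\bm{y} = \bm{F}^\top \gb_i$ and $v \in S_i$.
 By (\ref{Eq: embedding}), the left side is at least $(0.7a)^2$.
 If $I \cap S_i$ were empty, the right side would be
 $\sum_{u \in I} (\gb_i^\top \bm{R}\bm{e}_u)^2 \le (0.3a)^2$, a contradiction.

 \emph{SPA selects one node from each cluster.}
 We prove this for any set $I$ that meets every cluster, including $I = V$.
 Suppose that the set $J$ selected so far has fewer than $k$ nodes, all in different clusters.
 Let $\rho(v)$ be the distance from $\bm{p}_v$ to the span of $\{\bm{p}_u : u \in J\}$.

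 First let $v$ lie in a cluster that $J$ misses.
 If $\bm{x}$ is supported on $J \cup \{v\}$ and $x_v = 1$, then
 $\|\Pib_\Gamma \bm{x}\|_2^2 = \sum_u \alpha_u^2 x_u^2 \ge \max\{a^2\|\bm{x}\|_2^2, \ \alpha_v^2\}$. Hence
 \[
  \Bigl\| \sum_u x_u \bm{p}_u \Bigr\|_2 = \|\Pib\bm{x}\|_2 \ge \|\Pib_\Gamma \bm{x}\|_2 - 0.3a\|\bm{x}\|_2 \ge 0.7\alpha_v.
 \]
 Since also $\|\bm{p}_v\|_2 \le 1.3\alpha_v$, we obtain
 \begin{equation} \label{Eq: residual}
  0.7\alpha_v \le \rho(v) \le 1.3\alpha_v.
 \end{equation}
 Next let $v \in I \setminus J$ share a cluster with some $u \in J$.
 In the round in which $u$ was selected, (\ref{Eq: residual}) held for both $u$ and $v$.
 So $\xi := \alpha_v/\alpha_u \le 13/7$. By (\ref{Eq: embedding}),
 \[
  \rho(v) \le \|\bm{p}_v - \xi\bm{p}_u\|_2 = \|\bm{R}(\bm{e}_v - \xi\bm{e}_u)\|_2 \le 0.3a\sqrt{1 + (13/7)^2} < 0.7a.
 \]
 The next node selected therefore comes from a cluster that $J$ misses.

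 \emph{The groups are the clusters.}
 By (\ref{Eq: embedding}), the angle between $\bm{F}\bm{p}_u$ and $\gb_i$ is at most $\arcsin 0.3 < \pi/8$ for $u \in S_i$.
 As the $\gb_i$ are orthogonal, points of the same cluster make an angle below $\pi/4$,
 and points of different clusters make an angle above $\pi/4$.
 Step 3 of ELLI thus returns $\Gamma$.
\end{proof}

\section{Discussion and Future Research}

Theorems \ref{Theo: main} and \ref{Theo: hardness} locate, in terms of $N$,
the gap at which exact clustering becomes tractable.
Our study is purely theoretical.
The $n^{12}$ seeds make CORE impractical as it stands, and we have not tried to minimize this exponent.
Three questions remain.
\begin{itemize}
 \item What is the complexity of the problem when $\Upsilon$ lies between $\frac23 N - 3$ and $\frac23 N + 31$?
 \item Can the spectral embedding supply a short list of good seeds?
       This could make CORE usable as a grouping stage.
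 \item What is the best constant in Theorem \ref{Theo: ELLI}? We do not claim that $23$ is sharp.
\end{itemize}

\appendix
\section*{Appendix \quad Proof of Lemma \ref{Lemm: matching}}

The \emph{translate} of a family $\BC$ by a set $O$ is $\{B \sd O : B \in \BC\}$.
Translation preserves the distances $|B \sd B'|$.

\begin{lemm} \label{Lemm: narrow}
 For a nonempty narrow family $\BC$ of subsets of $U$, one can find in polynomial time sets $O, P \subseteq U$
 such that the translate of $\BC$ by $O$ is one of the following:
 \begin{enumerate}[{\normalfont (i)}]
  \item all subsets of $P$ of size one;
  \item all subsets of $P$ of size at most one;
  \item all subsets of $P$, where $|P| = 2$;
  \item all subsets of $P$ of odd size, where $|P| = 3$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 Among any three sets, two are at even distance.
 So if no two members are at distance two, there are at most two members, and we get (ii) with $|P| \le 1$.

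 Otherwise, translate so that two members are $\{a\}$ and $\{b\}$ with $a \neq b$.
 A set within distance two of both is a subset of $\{a,b\}$,
 or has the form $\{v\}$ or $\{a,b,v\}$ with $v \notin \{a,b\}$.
 We may translate further by $\{a,b\}$.
 This exchanges $\{a\}$ with $\{b\}$, $\emptyset$ with $\{a,b\}$, and $\{v\}$ with $\{a,b,v\}$.

 If all members are subsets of $\{a,b\}$, we get (i), (ii) or (iii),
 according as none, one or both of $\emptyset$ and $\{a,b\}$ are members.
 If not, we may assume that $\{u\}$ is a member for some $u \notin \{a,b\}$.
 This excludes $\{a,b\}$ and every $\{a,b,v\}$ with $v \neq u$.
 If $\{a,b,u\}$ is not a member, we get (i) or (ii).
 If it is, it excludes $\emptyset$ and every $\{v\}$ with $v \notin \{a,b,u\}$, and we get (iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemm: matching}]
 If some family is empty, there is no solution.
 Otherwise, let $O_i$ and $P_i$ be the sets given by Lemma \ref{Lemm: narrow} for $\BC_i$.
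 We build a graph whose nodes are either mandatory or optional.
 Every $v \in U$ is a mandatory node.
 For each $i$, we add a gadget in which each $v \in P_i$ has a \emph{port}.
 In case (i), one mandatory node is the port of all $v \in P_i$.
 In case (ii), one optional node plays this role.
 In case (iii), the ports are two optional nodes.
 In case (iv), they are three mandatory nodes forming a triangle.
 For each $v \in O_i$, the gadget also has a mandatory node $z_{iv}$ adjacent to $v$.
 Finally, each $v \in P_i$ has a \emph{link} edge,
 which joins its port to $v$ if $v \notin O_i$, and to $z_{iv}$ if $v \in O_i$.

 Let $Y \subseteq P_i$.
 The links of the elements of $Y$ can be extended, without further links,
 to a matching that covers the mandatory nodes of gadget $i$
 exactly when $Y$ belongs to the translate of $\BC_i$ by $O_i$.
 In that case, $z_{iv}$ is matched to $v$ if and only if $v \notin Y$.
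 So the elements of $U$ matched into gadget $i$ are those of $Y \sd O_i$,
 and the sets arising in this way are precisely the members of $\BC_i$.

 It follows that a matching covering all mandatory nodes gives the required $B_1, \ldots, B_k$, and conversely.
 Weight each edge by its number of mandatory ends.
 A maximum-weight matching covers all mandatory nodes whenever some matching does,
 and it can be found in polynomial time \cite{Edm65}.
\end{proof}

\end{document}
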